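# The Target-Assignment Problem with Unequal Guns

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Each of $m$ guns is to be directed at one of $n$ valued targets. Gun $j$ destroys target $i$ with a given probability, possibly zero, independently of the other guns. Manne, and Walkup and MacLaren, solved this problem exactly when all guns that can reach a target are equally effective against it. We determine the order of what is lost without that assumption.

Fix rationals $0<p'<p<1$, suppose the nonzero probabilities lie between them, and put $w=-\ln(1-p)$. If $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation ratio is $1-\Theta(p-p')$ for the expected value destroyed, and $\exp\Theta(\min\{w,w^2\})$ for the expected value surviving. The implied constants are absolute. Thus the second problem does not become easy as $p'$ approaches $p$.

We also give a $0.853$-approximation of the value destroyed for arbitrary probabilities, and find the exact worst-case gain from letting guns divide their time among targets.

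## §1. INTRODUCTION

Manne [11] reduces the target-assignment problem to a transportation problem by assuming equally effective guns. Under the same assumption Walkup and MacLaren [16] treat it as a multiple-assignment problem, in which the output of a task is a concave function of the number of men assigned to it. In a footnote they leave aside the comparison of their model with one in which guns share their time among targets.

With unequal guns the problem is NP-hard (Lloyd and Witsenhausen [10]), and it is usually attacked by enumeration and heuristics [1]. The value destroyed is submodular, so Vondrák's algorithm [15] obtains a fraction $1-1/e$ of the optimum. Feige and Vondrák [5] improve this slightly using demand queries. Kell and Sun [8] give guarantees for concave allocation problems in terms of the curvature of the outputs. Barman, Fawzi and Fermé [2] find the exact ratio for a different problem, in which each vehicle covers a set of targets with one common probability. We know of no earlier matching upper and lower bounds for unequal guns.

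In §2 we state the problem and a property of the rounding method of Shmoys and Tardos [13]. In §3 we apply that method to three relaxations. In §4 we show that the resulting errors have the best possible order, even when only the probabilities $0,p',p$ occur. The main step there uses many exchanges of a weak gun for a slightly stronger one to compensate for the loss of a whole gun. Finally, §5 treats time sharing, guns that fire once or twice, and max-min allocation. We do not determine the optimal constants, and the last example shows an obstacle to doing so.

## §2. DEFINITIONS AND PRELIMINARIES

THE KILL MATRIX. This is an $n\times m$ matrix of rationals $0\le p_{ij}\le1$. Gun $j$ *qualifies* for target $i$ if $p_{ij}>0$. Its *rate* there is $w_{ij}=-\ln(1-p_{ij})$. The *spread* $\delta$ is the largest difference between two nonzero entries of the same row.

THE ASSIGNMENT MATRIX. A nonnegative matrix $x=\{x_{ij}\}$ is a *fractional assignment* if its column sums are at most 1 and $x_{ij}=0$ whenever $p_{ij}=0$. It is an *assignment* if it is also integral.

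THE TARGET-ASSIGNMENT PROBLEM. A kill matrix and rational values $a_i>0$ are given. The *survival* and the *damage* of an assignment $X$ are
$$A(X)=\sum_i a_i\prod_{j:X_{ij}=1}(1-p_{ij}),\qquad B(X)=\sum_i a_i-A(X).$$
The least survival is $A^*$ and the greatest damage is $B^*$.

The two objectives have the same optimal assignments but different approximation ratios. The case solved in [11] and [16] is $\delta=0$.

A *size function* is a nondecreasing function $g$ of the kill probability with $g(0)=0$. The *load* of target $i$ is the sum of the sizes $g(p_{ij})$ of the guns assigned to it. The construction in the following lemma is that of [13].

**LEMMA 1.** From a rational fractional assignment $x$ one can compute, in polynomial time, a list of assignments and a probability distribution on it with mean $x$, having the following property. For each target and each size function there is a constant $b$ such that the random load $L$ always satisfies
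$$b\le L\le b+V. \tag{1}$$
Here $V$ is the size of one of the guns assigned to the target, or $0$ if there is none. The constant $b$ is a sum of sizes of qualified guns, with repetitions allowed.

*Proof.* For target $i$, arrange the guns in order of nonincreasing $p_{ij}$. Give them consecutive half-open intervals of lengths $x_{ij}$ in $[0,\infty)$, starting at $0$. Call $[k,k+1)$ slot $k$ of the target.

The lengths of the overlaps form a fractional matching between the guns and the slots of all targets. Since the graph is bipartite, this fractional matching can be written in polynomial time as a convex combination of polynomially many matchings. These give the list. A slot that is completely covered by intervals is filled in every one of them.

Let $s(t)$ be the size of the gun at position $t$, with $s(t)=0$ beyond the last interval. The size placed in slot $k$ lies between $s(k+1)$ and $s(k)$, an empty slot counting as size $0$. Put $b=\sum_{k\ge1}s(k)$ and let $V$ be the size in slot $0$. Summing the lower bounds over $k\ge0$ gives $L\ge b$. Summing the upper bounds over $k\ge1$ gives $L-V\le b$. ∎

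For $0<p<1$ and $w=-\ln(1-p)$, define
$$H(f)=wf+\ln(1-pf),\qquad 0\le f\le1.$$
Since $H(0)=H(1)=0$, we may extend $H$ continuously with period 1. If a random variable $L$ lies in $[b,b+1]$ and has mean $\kappa$, convexity of the exponential gives
$$\mathbb E\,e^{-wL}\le e^{-wb}\bigl(1-p(\kappa-b)\bigr)=e^{-w\kappa+H(\kappa-b)}. \tag{2}$$
The maximum of $H$ is attained at $f=1/p-1/w$. We write
$$\sigma(p)=\max_f e^{H(f)}=\frac pw\,e^{w/p-1}.$$
This is Specht's constant [14] for the ratio of the arithmetic to the geometric mean. Clearly $H\le w$, and Hoeffding's lemma gives $H\le w^2/8$. Hence
$$\ln\sigma(p)\le\min\{w,\;w^2/8\}. \tag{3}$$

## §3. THE ALGORITHM

The algorithm solves a relaxation over the fractional assignments, forms the list of Lemma 1, and returns the best assignment on the list. It therefore suffices to bound the expected result, and this can be done one target at a time. Only the relaxation differs among the three theorems below.

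Two of the relaxations are nonlinear convex programs. The ellipsoid method [7] solves them to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

The first relaxation is the time-sharing model. Let $\Phi^*$ be the minimum, over fractional assignments, of
$$\Phi(x)=\sum_i a_i\prod_j(1-p_{ij})^{x_{ij}}.$$

**THEOREM 1.** If all $p_{ij}\le p$, where $0<p<1$, then
$$\Phi^*\le A^*\le\sigma(p)\,\Phi^*.$$
For every $\varepsilon>0$, an assignment with $A(X)\le(1+\varepsilon)\sigma(p)A^*$ can be found in polynomial time.

*Proof.* The functions $\Phi$ and $A$ agree on assignments, so $\Phi^*\le A^*$. Apply Lemma 1 to a fractional assignment $x$, with sizes $w_{ij}/w\le1$. By (1) and (2), the expected survival is at most $\sigma(p)\Phi(x)$.

The function $\ln\Phi$ is convex, and its partial derivatives are bounded by the largest rate. So we can find $x$ with $\Phi(x)\le(1+\varepsilon)\Phi^*$ in polynomial time. Letting $\varepsilon\to0$ gives the remaining inequality. ∎

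The second relaxation extends Manne's linear program. The resulting algorithm is exact when $\delta=0$.

**THEOREM 2.** For a kill matrix of spread $\delta$, an assignment with $B(X)\ge(1-6\delta)B^*$ can be found in polynomial time.

*Proof.* We may assume that $\delta<1/6$ and that no row is zero. Let $\pi_i$ be the largest entry of row $i$, and put $\xi_{ij}=p_{ij}/\pi_i$. Let $Q_i$ be the convex function that equals $(1-\pi_i)^k$ at the integers $k\ge0$ and is linear between them.

Given a set $S$ of guns, retain each $j\in S$ independently with probability $\xi_{ij}$, and let $R$ be the number retained. By Jensen's inequality,
$$\prod_{j\in S}(1-p_{ij})=\mathbb E\,Q_i(R)\ge Q_i\Bigl(\sum_{j\in S}\xi_{ij}\Bigr).$$
Choose $x$ by linear programming to minimize $\sum_i a_iQ_i(\kappa_i)$, where $\kappa_i=\sum_j\xi_{ij}x_{ij}$. Then $B^*\le\sum_i a_i(1-Q_i(\kappa_i))$.

Fix a target and drop its index. We show that after rounding it is destroyed with probability at least $(1-6\delta)(1-Q(\kappa))$.

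Suppose first that $\pi\ge1/2$. Apply (1) with all nonzero sizes equal to 1. It shows that the number $N$ of guns assigned takes at most two consecutive values. Hence $\mathbb E\,Q(N)=Q(\mathbb EN)\le Q(\kappa)$. By concavity of $t\mapsto1-(1-t)^N$, these guns destroy the target with probability at least
$$\frac{\pi-\delta}{\pi}\bigl(1-Q(N)\bigr)\ge(1-2\delta)\bigl(1-Q(N)\bigr).$$
Taking expectations proves the claim in this case.

Suppose now that $\pi<1/2$. Define $w$ and $H$ using $\pi$ in place of $p$, and use the sizes $\xi_j$. The function $\xi\mapsto\ln(1-\pi\xi)$ has second derivative at least $-4\pi^2$ on $[0,1]$. Comparison with its chord gives
$$\ln(1-p_j)\le-w\xi_j+2\pi^2\xi_j(1-\xi_j)\le-(1-2\delta)w\xi_j,$$
because $\pi\le w$ and, for a qualified gun, $\pi(1-\xi_j)\le\delta$. By Jensen's inequality and (2), the target survives with probability at most
$$\bigl(\mathbb E\,e^{-wL}\bigr)^{1-2\delta}\le\bigl(e^{-w\kappa+H(\kappa-b)}\bigr)^{1-2\delta}. \tag{4}$$
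On the other hand, writing $\kappa=k+f$ with $k$ an integer and $0\le f<1$, we have
$$Q(\kappa)=(1-\pi)^k(1-\pi f)=e^{-w\kappa+H(\kappa)}\le e^{-\pi\kappa}. \tag{5}$$

It remains to compare $H(\kappa-b)$ with $H(\kappa)$. Put $\eta=\delta/\pi$. We claim that $b$ is within $2\eta b$ of an integer. If $\eta\ge1/2$, the integer $0$ will do. Otherwise $b$ is a sum of some number $r$ of terms in $[1-\eta,1]$, so $r\le2b$ and $0\le r-b\le2\eta b$.

Both $w$ and $\pi/(1-\pi f)$ lie in $[\pi,\pi/(1-\pi)]$, so $|H'|\le2\pi^2$. Since $b\le\kappa$ and $H$ has period 1,
$$H(\kappa-b)\le H(\kappa)+4\pi\delta\kappa.$$
By (5), the bound (4) is therefore at most $Q(\kappa)^{(1-4\delta)(1-2\delta)}\le Q(\kappa)^{1-6\delta}$. Finally, $1-Q^c\ge c(1-Q)$ for $0\le c\le1$. ∎

The third relaxation gives a guarantee independent of the probabilities. It treats the rates above a threshold as indivisible and those below it as divisible. Separating large from small items in this way is familiar from work on Nash welfare [4, 6]. Put
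$$F(u)=1-e^{-u},\qquad \alpha=0.8531.$$

**LEMMA 2.** For $0\le y\le1$ and $\theta\ge0$, we have $1-ye^{-y\theta}\ge\alpha(1-ye^{-\theta})$.

*Proof.* With $t=e^{-\theta}$, we must show $y(t^y-\alpha t)\le1-\alpha$. This is clear for $y=0$. It is also clear for $y\ge\alpha$, since $t^y-\alpha t$ is then increasing on $(0,1]$.

For $0<y<\alpha$, the maximum of the left side over $t$ is
$$h(y)=y(1-y)(y/\alpha)^{y/(1-y)}.$$
Its limits at $0$ and at $\alpha$ are less than $1-\alpha$. The derivative of $\ln h$ is $\nu(y)/(1-y)^2$, where
$$\nu(y)=(1-y)^2/y+\ln(y/\alpha).$$
The function $\nu$ decreases up to $(\sqrt5-1)/2$ and increases thereafter, and $\nu(0.4715)<-0.0005$. So an interior maximum of $h$ has $y<0.4715$ and $\nu(y)=0$. At such a point $h(y)=y(1-y)e^{y-1}$. This expression increases on $[0,1/2]$, and at $0.4715$ it equals $0.146893\ldots<1-\alpha$. ∎

**LEMMA 3.** Let $Z\ge0$ be a random variable, let $\theta\ge0$, and put $b=\mathbb E(\theta-Z)^+$. Then
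$$\mathbb E\,F(Z+b)\ge\alpha\,\mathbb E\,F(\max\{Z,\theta\}).$$

*Proof.* The case $\theta=0$ is trivial. Otherwise replace each value of $Z$ in $(0,\theta)$ by a random choice from $\{0,\theta\}$ with the same mean. This preserves $b$ and the right side. By concavity it does not increase the left side.

Now put $y=\Pr(Z=0)$, so that $b=y\theta$. Put $r=\mathbb E[e^{-Z}\mathbf 1_{Z\ge\theta}]$, so that $0\le r\le(1-y)e^{-\theta}$. The assertion becomes
$$1-e^{-b}(y+r)\ge\alpha(1-ye^{-\theta}-r).$$
The difference of the two sides is linear in $r$, with slope $\alpha-e^{-b}$. If the slope is nonnegative, it suffices to take $r=0$, which is Lemma 2. If it is negative, it suffices to take $r=(1-y)e^{-\theta}$. The right side is then $\alpha F(\theta)$, and the left side is
$$F(y\theta)+e^{-b}(1-y)F(\theta)\ge\bigl(y+\alpha(1-y)\bigr)F(\theta)\ge\alpha F(\theta).\qquad∎$$

**THEOREM 3.** For an arbitrary kill matrix, an assignment with $B(X)\ge0.853\,B^*$ can be found in polynomial time.

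*Proof.* Multiply all probabilities by $1-10^{-5}$. By concavity, this reduces the damage of any assignment by at most the fraction $10^{-5}$. All rates are now finite.

For $\theta\ge0$, let $G_\theta$ be $F$ with its graph over $[0,\theta]$ replaced by the tangent at $\theta$:
$$G_\theta(u)=F(\max\{u,\theta\})-e^{-\theta}(\theta-u)^+,\qquad \psi_\theta(u)=G_\theta(u)-G_\theta(0).$$
Then $G_\theta\ge F$. The function $\psi_\theta$ is concave, vanishes at $0$, and has slope at most $e^{-\theta}$. Define
$$U_i(x)=\inf_{\theta\ge0}\Bigl\{G_\theta(0)+\sum_jx_{ij}\psi_\theta(w_{ij})\Bigr\}.$$
This is concave in $x$. Since $\psi_\theta$ is subadditive, $\sum_i a_iU_i(X)\ge B(X)$ for every assignment $X$.

The derivative in $\theta$ of the expression in braces is
$$e^{-\theta}\Bigl(\theta-\sum_jx_{ij}\min\{w_{ij},\theta\}\Bigr).$$
The second factor is convex, piecewise linear, and zero at $0$. The infimum is attained at its largest zero. Thus values and supergradients of $U_i$ can be computed to any precision in polynomial time. As $B^*\ge\max a_ip_{ij}$, polynomially many bits suffice to find $x$ with $\sum_i a_iU_i(x)\ge(1-10^{-5})B^*$.

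Apply Lemma 1 with the rates as sizes. Fix a target and put $Z=L-b$, so that $0\le Z\le V$. Using the bound on the slope of $\psi_\theta$ twice, we obtain
$$\sum_jx_{ij}\psi_\theta(w_{ij})\le\mathbb E\bigl[\psi_\theta(V)+e^{-\theta}(L-V)\bigr]\le\mathbb E\,\psi_\theta(Z)+e^{-\theta}b.$$
By continuity we may choose $\theta$ with $\mathbb E(\theta-Z)^+=b$. Then
$$U_i(x)\le\mathbb E\,G_\theta(Z)+e^{-\theta}b=\mathbb E\,F(\max\{Z,\theta\}).$$
The target is destroyed with probability $\mathbb E\,F(Z+b)$, which is at least $\alpha U_i(x)$ by Lemma 3. Since $\alpha(1-10^{-5})^2>0.853$, the theorem follows. ∎

## §4. THE LOWER BOUNDS

We use the following theorem of Petrank [12]. Let $W_1,W_2,W_3$ be disjoint sets of size $q$. Let $T$ triples from $W_1\times W_2\times W_3$ be given, with each element lying in one, two or three of them. There is an absolute constant $\varepsilon_0>0$ for which it is NP-hard to distinguish two cases:

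- the *perfect* case, in which there are $q$ disjoint triples;
- the *deficient* case, in which every family of disjoint triples has at most $(1-\varepsilon_0)q$ members.

Note that $q\le T\le3q$.

In both constructions below the targets are the triples, each of value 1. We may suppose that every gun is assigned, since adding a gun never increases survival. Each target is then described by integers $j$ and $s$, and up to a common factor it survives with probability $C^jD^s$. Here $0\le C<1$ and $0<D<1$. For an integer $K\ge2$ we shall have
$$0\le s\le K,\qquad \sum j=T-q,\qquad\sum s=Kq, \tag{6}$$
where the sums run over the targets.

In the perfect case, $q$ targets can be given $(j,s)=(0,K)$ and the others $(1,0)$. The survival is then
$$A_0=qD^K+(T-q)C\le3qM,\qquad M=\max\{C,D^K\}. \tag{7}$$
To compare other assignments with this one, put $\gamma=C(1-D)$ and $\beta=D^K+K\gamma-C$, and define the *excess*
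$$r(j,s)=C^jD^s-C+\beta(j-1)+\gamma s.$$

**LEMMA 4.** Suppose $D^{K-1}\ge C$. Then $r(j,s)\ge0$ for $j\ge0$ and $0\le s\le K$, and
$$r(0,s)=(1-D)\sum_{l=s}^{K-1}(D^l-C). \tag{8}$$
Under (6), the sum of the excesses is $\sum C^jD^s-A_0$.

*Proof.* The last assertion follows by substitution. We have $r(1,0)=r(0,K)=0$ and
$$r(j,s+1)-r(j,s)=(1-D)(C-C^jD^s). \tag{9}$$
This gives (8), which is nonnegative. It also gives $r(j,s)\ge r(j,0)$ for $j\ge1$. Since $r(j,0)$ is convex in $j$, it remains to check $r(2,0)\ge0$. By Bernoulli's inequality $K(1-D)\ge2(1-D^{K/2})$, and so
$$r(2,0)=C^2-2C+D^K+KC(1-D)\ge(C-D^{K/2})^2.\qquad∎$$

Fix $0<p'<p\le1$, with rates $w'$ and $w$. A *strong* gun has kill probability $p$ against every target for which it qualifies, and a *weak* gun has $p'$. Write
$$\omega(y)=e^y-1-y.$$

THE FIRST CONSTRUCTION. This adapts a scheduling reduction of Lenstra, Shmoys and Tardos [9]. Choose an integer $k\ge1$. An element of $W_1$ lying in $d$ triples supplies $d-1$ strong guns. An element of $W_2\cup W_3$ supplies $k$ weak guns. Each gun qualifies for the triples containing its element.

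Let $j$ and $s$ count the strong and the weak guns at a target. Then (6) holds with
$$C=1-p,\qquad D=1-p',\qquad K=2k.$$
In the perfect case, $A_0$ is attained by giving the weak guns to the $q$ disjoint triples and one strong gun to each other triple.

**LEMMA 5.** Suppose $D^{K-1}\ge C$, and put $\Delta=r(0,\lfloor3k/2\rfloor)$. In the deficient case, every assignment for the first construction has survival at least $A_0+\varepsilon_0q\Delta$.

*Proof.* For each element of $W_1$, choose a triple that contains it and has no strong gun. A chosen triple with $s>3k/2$ holds more than half the guns of each of its other two elements. Such triples are therefore disjoint. Hence at least $\varepsilon_0q$ chosen triples have $s\le3k/2$. By (8), each has excess at least $\Delta$. Now apply Lemma 4. ∎

This gap vanishes as $p'$ approaches $p$. For that range we use a different construction, in which $K$ strong guns are comparable to $K+1$ weak ones.

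THE SECOND CONSTRUCTION. Suppose $p<1$ and $w'>3w/4$. Put
$$d=w-w',\qquad k=\lfloor w'/(3d)\rfloor,\qquad K=3k,\qquad u=Kd.$$
Then $k\ge1$ and $w'/2<u\le w'$. Every element of $W_1\cup W_2\cup W_3$ supplies $k$ strong guns, qualified for the triples containing it. There are also $(K+1)(T-q)$ weak guns, qualified for all targets.

Describe a target by $(j,s)$ if it receives $K+j$ guns, of which $s$ are strong. Now $j$ may be negative. The target survives with probability $e^{-Kw'}C^jD^s$, where
$$C=e^{-w'},\qquad D=e^{-d}.$$
Condition (6) holds, and $M=D^K=e^{-u}\ge C$. We omit the common factor $e^{-Kw'}$. In the perfect case, $A_0$ is attained by giving the strong guns to the $q$ disjoint triples and $K+1$ weak guns to each other triple.

**LEMMA 6.** Put $\Delta=M\,\omega(u/6)$. In the deficient case, every assignment for the second construction has survival at least $A_0+\varepsilon_0q\Delta$.

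*Proof.* Call a target *full* if $j=0$ and $s>5k/2$. A full target holds more than half the guns of each of its three elements. So there are at most $(1-\varepsilon_0)q$ full targets. We claim that every other target satisfies
$$r(j,s)\ge(1-j)\Delta. \tag{10}$$

For $j\ge1$, this follows from Lemma 4.

For $j=0$ we have $K-s\ge K/6$. Since $\gamma\le Md$,
$$r(0,s)=D^s-D^K-(K-s)\gamma\ge M\,\omega\bigl((K-s)d\bigr)\ge\Delta.$$

For $j\le-1$, first note that $\beta\le e^{-u}-(1-u)e^{-w'}$. The function $(1-u)e^u$ decreases for $u\ge0$, and $u\le w'$. Therefore
$$r(-1,K)=M(e^{w'}-1)-\beta\ge M\bigl(e^{w'}-2+(1-u)e^{u-w'}\bigr)\ge M\,\omega(w')\ge2\Delta,$$
where the last step uses convexity of $\omega$ and $\omega(0)=0$. By (9), by convexity in $j$, and because $r(0,K)=0$,
$$r(j,s)\ge r(j,K)\ge|j|\,r(-1,K)\ge(1-j)\Delta.$$

This proves (10). By (6), the numbers $1-j$ sum to $q$ over all targets. They therefore sum to at least $\varepsilon_0q$ over the targets that are not full. Full targets have nonnegative excess, so Lemma 4 completes the proof. ∎

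**THEOREM 4.** There is an absolute constant $c>0$ with the following property. Fix rationals $0<p'<p\le1$. Consider instances in which all targets have value 1 and every gun is strong or weak. If $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm for these instances guarantees any of the following:

(a) $B(X)\ge\bigl(1-c(p-p')\bigr)B^*$;

(b) $A(X)\le\bigl(1+c\,\omega(w/16)\bigr)A^*$, when $p<1$;

(c) $A(X)\le\rho A^*$ for a constant $\rho$, when $p=1$.

*Proof.* We take $c=\varepsilon_0/200$. In each case the number $k$ does not depend on the instance, so the constructions take polynomial time.

(a) Use the first construction. If $p'\ge p/8$, take $k=1$. Then $D\ge C$ and
$$\Delta=p'(p-p')\ge p(p-p')/8.$$
If $p'<p/8$, take $k=\lfloor p/(4p')\rfloor\ge p/(8p')$. Then $D^l-C\ge p-Kp'\ge p/2$ for all $l\le K$. The sum in (8) has at least $k/2$ terms, so
$$\Delta\ge p'\cdot\frac k2\cdot\frac p2\ge\frac{p^2}{32}.$$
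For either choice $1-D^K\le Kp'\le2p$, so the damage $B_0=T-A_0$ is at most $6pq$. In the perfect case $B^*\ge B_0$. In the deficient case, Lemma 5 gives
$$B^*\le B_0\bigl(1-\varepsilon_0(p-p')/192\bigr).$$
An algorithm with guarantee (a) would distinguish the cases.

(b) By (7) and Lemmas 5 and 6, the optimal survivals in the two cases are separated by a factor of at least
$$1+\frac{\varepsilon_0}{3}\cdot\frac\Delta M. \tag{11}$$
It suffices to arrange that $\Delta/M\ge\omega(w/16)$. If $w'>3w/4$, the second construction does this, because $u/6>w'/12>w/16$.

Otherwise use the first construction, with the largest $k$ for which $(2k-1)w'\le3w/4$. Then $k\ge1$ and $kw'>w/4$. Put $l_0=\lfloor3k/2\rfloor\le K-1$. We have $C\le e^{-w/8}D^l$ for all $l\le K-1$, and $D^K\le e^{-w/8}D^{l_0}$. Hence $M\le e^{-w/8}D^{l_0}$, while (8) gives
$$\Delta\ge(1-e^{-w/8})(D^{l_0}-D^K)\ge(1-e^{-w/8})^2D^{l_0}.$$
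Thus $\Delta/M\ge e^{w/8}-2+e^{-w/8}\ge\omega(w/8)\ge\omega(w/16)$.

(c) When $p=1$, the first construction has $C=0$ and admits every $k$. Then $\Delta/M\ge D^{-k/2}-1$, so (11) can be made arbitrarily large. ∎

**THEOREM 5.** Assume $\mathrm P\ne\mathrm{NP}$. Fix rationals $0<p'<p<1$, put $w=-\ln(1-p)$, and consider kill matrices with entries in $\{0\}\cup[p',p]$. Let $\rho_B$ be the supremum of the ratios $B(X)/B^*$ that can be guaranteed in polynomial time, and $\rho_A$ the infimum of such ratios $A(X)/A^*$. Then, with absolute implied constants,
$$1-\rho_B=\Theta(p-p'),\qquad \ln\rho_A=\Theta\bigl(\min\{w,w^2\}\bigr).$$
The same holds for matrices with entries in $\{0,p',p\}$.

*Proof.* The first assertion follows from Theorems 2 and 4(a). The upper bound in the second follows from Theorem 1 and (3). For the lower bound, apply Theorem 4(b). The function $\ln(1+c\,\omega(w/16))$ is positive and continuous for $w>0$. It is asymptotic to $cw^2/512$ as $w\to0$ and to $w/16$ as $w\to\infty$. ∎

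## §5. THREE EXAMPLES

Consider first the two models mentioned in the footnote of [16]. In one, $x_{ij}$ is the probability that gun $j$ is directed at target $i$. As observed there, its optimum is attained at an integral point, so it equals $A^*$. In the other, $x_{ij}$ is a portion of the gun's time, and the optimum is $\Phi^*$.

Theorem 1 shows that $A^*/\Phi^*\le\sigma(p)$ when no probability exceeds $p$. This bound is sharp even for equal guns. For rational $0<f<1$, take $n$ targets of value 1 and $fn$ guns, with every kill probability equal to $p$. By convexity $A^*=n(1-pf)$ and $\Phi^*=n(1-p)^f$. Their ratio is $e^{H(f)}$, whose supremum is $\sigma(p)$. For $p=1/2$ this factor is about $1.06$. As $p\to1$ it is asymptotic to $e^{w-1}/w$.

Consider next guns that fire one or two identical shots, so that the nonzero rates are $v$ and $2v$. Here we can determine the excess of the best survival ratio over 1 up to an absolute factor.

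Give the guns sizes 1 and 2, and let $Q$ interpolate $e^{-vk}$ linearly between integers. Minimize $\sum_i a_iQ(\kappa_i)$ by linear programming, where $\kappa_i$ is the fractional load. By (1), each rounded load lies in $[b,b+2]$ for an integer $b$. The chord of $Q$ over this interval exceeds $Q$ by a factor of at most $\cosh v$, attained at $b+1$. The algorithm therefore has ratio $\cosh v$.

In the other direction, the first construction with $k=1$ has $C=D^2$, so $\Delta/M=(1-D)^2/D=2(\cosh v-1)$. By (11), if $\mathrm P\ne\mathrm{NP}$, the best ratio $\rho$ for this class satisfies
$$\tfrac23\varepsilon_0(\cosh v-1)\le\rho-1\le\cosh v-1.$$

Finally, consider arbitrary probabilities bounded by $p$, as $p\to1$. If $\mathrm P\ne\mathrm{NP}$, the last example and Theorem 1 place the best survival ratio between constant multiples of $e^{w/2}$ and $e^w/w$. We have not closed this gap. It is connected with max-min allocation, in which $m$ items are divided among $n$ persons with additive utilities $u_{ij}$ so as to maximize the least utility.

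Suppose that, for some fixed $0<\lambda<1$, a single polynomial-time algorithm achieved survival ratio $e^{(1-\lambda)w}$ for every $p<1$. Let $t>0$ be an attainable least utility, and put
$$N=\lceil2(m+\log_2n)/\lambda\rceil,\qquad e_{ij}=\lceil N\min\{1,u_{ij}/t\}\rceil,\qquad p_{ij}=1-2^{-e_{ij}},\qquad a_i=1.$$
Then $A^*\le n2^{-N}$, so the algorithm returns an assignment with survival at most $n2^{-\lambda N}$. Each person receives items whose $e_{ij}$ sum to at least $\lambda N-\log_2n$, and hence has utility at least $\lambda t/2$. Trying powers of 2 for $t$ would give a constant-factor approximation for max-min allocation. The best polynomial-time factors known to us for that problem are arbitrarily small fixed powers of the instance size [3].
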